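# Exact almost sure convergence rates of the eigenvector empirical spectral distribution of a large sample covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Delta_n$ be the Kolmogorov distance between the Marčenko–Pastur law and the eigenvector empirical spectral distribution of an $n\times n$ sample covariance matrix in a nonrandom direction $x_n$. The data are corners of one array of real i.i.d. standardized variables, and the ratio of dimension to sample size has a limit in $(0,1)$. If $\mathrm E X_{11}^8/\log^2(e+|X_{11}|)<\infty$, we show that the exact almost sure rate, in the limsup sense, is $(w_n+\sqrt{\log\log n})/\sqrt n$, where $w_n$ is the Gaussian width of $\{\pm x_1,\dots,\pm x_n\}$. The moment condition is necessary for this to hold for every sequence of directions. Under the same condition we prove the sharp lower bound $\liminf\sqrt{n\log n}\,\Delta_n\ge\pi/2$, and laws of the iterated logarithm with explicit constants for slowly changing directions. For $4\le p<8$, the almost sure rate $o(n^{4/p-1})$ holds for every sequence of directions if and only if the $p$th moment is finite.

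## 1. Introduction and main results

Let $\{X_{ij}:i,j\ge1\}$ be an infinite array of i.i.d. real random variables with mean 0 and variance 1. To each dimension $n$ we attach a sample size $N=N(n)$, and we assume throughout that
$$y_n=n/N\to y\in(0,1).$$
If $\mathbf X_n$ is the upper left $n\times N$ corner of the array, the sample covariance matrix is $S_n=N^{-1}\mathbf X_n\mathbf X_n^T$. The empirical distribution of its eigenvalues $\lambda_1,\dots,\lambda_n$ tends to the Marčenko–Pastur law $F_y$ [11], which has density
$$\frac{\sqrt{4y-(t-1-y)^2}}{2\pi yt},\qquad (1-\sqrt y)^2\le t\le(1+\sqrt y)^2 .$$

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $S_n$, and let $x_n\in\mathbb R^n$ be a nonrandom unit vector, called the *direction*. The eigenvector empirical spectral distribution (VESD) is
$$H^{S_n}(t)=\sum_{i=1}^n(u_i^Tx_n)^2\,\mathrm I(\lambda_i\le t).\tag{1.1}$$
It comes from Silverstein's program of comparing the matrix of eigenvectors with a Haar matrix [17]. Our subject is the almost sure behavior of
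$$\Delta_n=\sup_t|H^{S_n}(t)-F_{y_n}(t)|.\tag{1.2}$$

Bai, Miao and Pan [1] showed that $\Delta_n\to0$ almost surely under a finite fourth moment. Xia, Qin and Bai [20] obtained the almost sure rate $O(N^{-1/4+\varepsilon})$ under a finite eighth moment. Xi, Yang and Yin [19] improved it to $O(N^{-1/2+\varepsilon})$, assuming $\mathrm P(|X_{11}|>s)=O(s^{-8})$. To our knowledge this is the best available bound. The central limit theorems for linear statistics of the VESD [1, 13, 21] show that the exponent $1/2$ cannot be raised. These results do not say what should replace $N^{\varepsilon}$, how small $\Delta_n$ can be, or whether eight moments are needed.

For the Kolmogorov statistic of an i.i.d. sample, the first two questions are answered by the laws of the iterated logarithm of Chung and Smirnov [8] and of Mogul'skii [12]. For extreme eigenvalues of nested random matrices there are laws of fractional logarithm [5, 14, 22]. For the VESD, the answer turns out to depend on the geometry of the whole sequence of directions. Pad each $x_n$ with zeros, let $g=(g_1,g_2,\dots)$ have independent standard normal entries, and put
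$$w(J)=\mathrm E\max_{n\in J}|g^Tx_n|,\qquad w_n=w(\{1,\dots,n\}).$$
Write $e_i$ for the $i$th coordinate vector. Our moment condition is
$$\mathrm E\frac{X_{11}^8}{\log^2(e+|X_{11}|)}<\infty.\tag{1.3}$$
It is weaker than the conditions used for the almost sure rates in [19] and [20].

**Theorem 1.1.** *Suppose that (1.3) holds. There are constants $0<c<C<\infty$, depending only on $y$ and $\mathrm EX_{11}^4$, such that for every sequence of directions*
$$c\le\limsup_{n\to\infty}\frac{\sqrt n\,\Delta_n}{w_n+\sqrt{\log\log n}}\le C\qquad\text{a.s.}\tag{1.4}$$
*If (1.3) fails, this limsup is almost surely infinite for $x_n=e_n$.*

**Remark 1.2.** Under (1.3), the rate is $\sqrt{\log\log n/n}$ for $x_n=e_1$ and $\sqrt{\log n/n}$ for $x_n=e_n$. Intermediate rates also occur. If $x_n=e_{k(n)}$ with $k(n)=\lfloor\exp(\log^{2\alpha}n)\rfloor$ and $0<\alpha<1/2$, the rate is $(\log n)^\alpha/\sqrt n$. For Gaussian data the law of each single $\Delta_n$ does not depend on $x_n$, so these differences cannot be seen one dimension at a time.

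The next theorem gives exact constants, and a lower bound that holds for all large $n$. Let $\kappa=\mathrm EX_{11}^4-3$, and for $0\le\mu\le1$ define
$$\sigma(\mu)^2=\max_t\Big\{2F_y(t)(1-F_y(t))+\frac{\kappa\mu}{y}\Big(\int_{-\infty}^t(s-1)\,dF_y(s)\Big)^2\Big\}.$$

**Theorem 1.3.** *Suppose that (1.3) holds. For every sequence of directions, the following statements hold almost surely.*

(a) $\displaystyle\liminf_{n\to\infty}\sqrt{n\log\log n}\,\Delta_n\le\frac\pi2\le\liminf_{n\to\infty}\sqrt{n\log n}\,\Delta_n.$

(b) *If $\sum_ix_{ni}^4\to\mu$, then*
$$\limsup_{n\to\infty}\sqrt{\frac n{2\log n}}\,\Delta_n\le\sigma(\mu)\le\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\,\Delta_n .$$

(c) *The inequalities in (a) and (b) that contain $\log n$ are equalities if $x_n=e_n$. Those that contain $\log\log n$ are equalities if, for some $C,\alpha>0$,*
$$\|x_n-x_{n'}\|\le C|\log(n/n')|^{\alpha}\quad\text{for all }n,n'.\tag{1.5}$$

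**Remark 1.4.** Both $x_n=e_1$ and $x_n=n^{-1/2}(1,\dots,1)^T$ satisfy (1.5). For the latter, every $y\in(0,1)$ and every law satisfying (1.3) give
$$\limsup\sqrt{\frac n{\log\log n}}\,\Delta_n=1,\qquad\liminf\sqrt{n\log\log n}\,\Delta_n=\frac\pi2\qquad\text{a.s.}$$

With fewer moments, the exponent itself changes.

**Theorem 1.5.** *Let $4\le p<8$. Then $n^{1-4/p}\Delta_n\to0$ almost surely for every sequence of directions if and only if $\mathrm E|X_{11}|^p<\infty$. If this moment is infinite and $x_n=e_n$, then almost surely $\limsup n^{1-4/p}\Delta_n$ equals $\infty$ for $p>4$ and $1$ for $p=4$.*

**Remark 1.6.** In our setting, the almost sure bound of [20] therefore holds for all $\varepsilon$ and all directions exactly when all moments of order below $16/3$ are finite. The bound of [19] holds exactly when all moments of order below 8 are finite, and the fourth moment in [1] is necessary. An upper bound as in Theorem 1.5, but with an extra factor $n^\varepsilon$, can be obtained from [19] by truncation. The new parts of that theorem are the removal of this factor and the converse.

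**Remark 1.7.** We do not treat complex entries or $y=1$, which are allowed in [20]. For a particular sequence such as $x_n=e_1$, we do not claim that (1.3) is necessary.

The main step of the proofs is a Gaussian approximation that holds simultaneously over a long range of dimensions. It uses the local law of [19] and extends the martingale calculations of [1, 3] to two matrices of different sizes. The comparison with a Gaussian field follows the smooth maximum method of [7]; see [6] for martingales and [15] for min–max statistics. The large entries affect, to leading order, only one term of an orthogonal expansion, and we bound that term by the Gaussian width. Condition (1.3) is Qi's condition [16] for the law of the single logarithm, applied to the array $X_{ij}^2-1$.

We write $\|\cdot\|$ for the Euclidean norm, the spectral norm or the supremum norm, according to the argument. Positive constants $c,C$ may change from line to line, and $n$ is always large.

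Section 2 describes the tools. Theorem 1.1 is proved in Section 3, the Gaussian approximation in Section 4, and Theorems 1.3 and 1.5 in Sections 5 and 6. Appendix A proves auxiliary lemmas, Appendix B states the results taken from the literature, and Appendix C deals with truncation and smoothing.

## 2. Main tools

### 2.1. Stieltjes transform and orthogonal polynomials

For a given $n$, write $F=F_{y_n}$, let $K$ be its support, and put
$$m(z)=\int\frac{dF(t)}{t-z},\qquad\beta=\frac1{1+y_nm},\qquad\omega=-\sqrt{y_n}\,\beta m .$$
The Marčenko–Pastur equation gives
$$m=\frac1{\beta-z},\qquad\beta=1+\sqrt{y_n}\,\omega,\qquad z=1+y_n+\sqrt{y_n}(\omega+\omega^{-1}).\tag{2.1}$$
Parametrize $K$ by $t=1+y_n+2\sqrt{y_n}\cos\theta$, $0\le\theta\le\pi$. The measure $F$ and its orthonormal polynomials are
$$dF=\frac{2\sin^2\theta}{\pi t}\,d\theta,\qquad p_k=\frac{\sin(k+1)\theta+\sqrt{y_n}\sin k\theta}{\sin\theta}.\tag{2.2}$$
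Here $p_0=1$, $p_1=(t-1)/\sqrt{y_n}$, and $tp_k=(1+y_n)p_k+\sqrt{y_n}(p_{k+1}+p_{k-1})$ for $k\ge1$. Induction and Parseval's identity yield
$$\int\frac{p_k(t)}{t-z}\,dF(t)=m\omega^k,\qquad\sum_{k\ge0}|m\omega^k|^2=\frac{\Im m}{\Im z}.\tag{2.3}$$
Let $z=t+iv$ with $t\in K$ and $v\neq0$. Since $K$ stays away from 0, the quadratic equation for $m$ shows that $m$ is bounded. With (2.1) and (2.3), this gives
$$|m|\asymp(1+|v|)^{-1},\qquad|\beta|\le2,\qquad1-|\omega|\ge c\min(1,|v|).\tag{2.4}$$

For $k\ge1$ let $\psi_k(t)=\int_{-\infty}^tp_k\,dF$. By Parseval's identity,
$$\sum_{k\ge1}\psi_k(s)\psi_k(t)=F(s\wedge t)-F(s)F(t).\tag{2.5}$$
We invert Stieltjes transforms by means of
$$\int_{v_0}^\infty\Re\frac1{\lambda-t-iv}\,dv=\arctan\frac{\lambda-t}{v_0}.\tag{2.6}$$
For $0<\eta<1$ define
$$\mathcal If(t)=-\frac1\pi\int_\eta^{1/\eta}\Re f(t+iv)\,dv .$$
For $f=m\omega^k$, the same integral over $(0,\infty)$ equals $\psi_k(t)$. By (2.3) and (2.4), the $\ell^2$ norm of $(m\omega^k)_{k\ge1}$ is at most $C\min(v^{-1/2},v^{-2})$. Minkowski's inequality therefore gives
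$$\sum_{k\ge1}|\psi_k(t)-\mathcal I(m\omega^k)(t)|^2\le C\eta,\qquad t\in K.\tag{2.7}$$

### 2.2. A Gaussian field

Let $\rho(s,s')=\min(s,s')/\sqrt{ss'}$ and
$$Q_k(x,x')=2(x^Tx')^2+\kappa\,\mathrm I(k=1)\sum_ix_i^2x_i'^2 .$$
These kernels are positive semidefinite. Indeed, $Q_1$ is the covariance of $(\sum x_iX_{i1})^2$ and $(\sum x'_iX_{i1})^2$. Let $\zeta_1,\zeta_2,\dots$ be independent centered Gaussian sequences with
$$\mathrm E\zeta_k(n)\zeta_k(n')=\rho(n,n')^{k-1}\rho(N,N')^{k}\,Q_k(x_n,x_{n'}),\qquad N'=N(n'),\tag{2.8}$$
and set
$$Z_n(t)=\sum_{k\ge1}\zeta_k(n)\psi_k(t).$$
By (2.5), if the variance of $\zeta_1(n)$ is changed to 2, then $Z_n$ becomes $\sqrt2\,\mathbb B\circ F$, where $\mathbb B$ is a Brownian bridge. The numbers $\sigma_n^2=\max_t\operatorname{Var}Z_n(t)$ are bounded above, and they are bounded below by $2\|\psi_2\|^2\ge c$. If $\sum_ix_{ni}^4\to\mu$, then $\sigma_n\to\sigma(\mu)$.

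We shall use the seminorm $\|f\|_*=\inf_{b\in\mathbb R}\|f+b\psi_1\|$ and the bounds $\sqrt{2/\pi}\le w(J)\le\sqrt{2\log(2|J|)}$. From now on $M$ is a large integer and
$$\bar M=M^{1+1/\log\log M}.$$

**Lemma 2.1.**

(a) *If $J\subset[M,2M]$, then $c\,w(J)\le\mathrm E\max_{n\in J}\|Z_n\|\le C\,w(J)$, where $c,C$ depend only on $y$ and $\kappa$.*

(b) *As $r\to0$, uniformly in $n$, both $\mathrm P(\|Z_n\|\le r)$ and $\mathrm P(\|Z_n\|_*\le r)$ are of the form $\exp\{-(1+o(1))\pi^2/(4r^2)\}$.*

(c) *Under (1.5), $w([M,2M])$ is bounded, and as $r\to0$, uniformly in $M$,*
$$\mathrm P\Big(\min_{M\le n\le2M}\|Z_n\|_*\le r\Big)\le\exp\{-(1+o(1))\pi^2/(4r^2)\}.$$

(d) *There are sets $J_M\subset[M,\bar M]$ with $\log|J_M|\sim\log\log M$, and independent processes $Z_n'\overset d=Z_n$, $n\in J_M$, such that*
$$\mathrm P\Big(\max_{n\in J_M}\|Z_n-Z_n'\|>(\log M)^{-1/3}\Big)\to0 .$$

The proof is at the end of Appendix A.

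### 2.3. Truncated entries

We consider two cases.

* **Case A:** (1.3) holds. Put $p=8$ and $U_n=\sqrt{n\log n}$.
* **Case B:** $\mathrm E|X_{11}|^p<\infty$, where $4<p<8$. Put $U_n=n^{4/p}$.

By Fubini's theorem, in each case the moment assumption is equivalent to
$$\sum_nn\,\mathrm P(X_{11}^2>AU_n)<\infty\tag{2.9}$$
for one, and then for every, $A>0$. Fix $0<\varepsilon_0<1$. By the Borel–Cantelli lemma along powers of 2, the increasing events
$$\Omega_M=\{X_{ij}^2\le\varepsilon_0U_n\text{ for all }n\ge M,\ i\le n,\ j\le N(n)\}$$
satisfy $\mathrm P(\Omega_M)\to1$.

Let $\hat X_{ij}=X_{ij}\mathrm I(X_{ij}^2\le U_{\bar M})$, and let $\tilde X_{ij}$ be its standardized version. Hats and tildes mark the corresponding matrices and VESDs. With
$$q=M^{2/p-1/2}\ge M^{-1/4},$$
we have $|\tilde X_{ij}|\le M^{1/2+o(1)}q$. On $\Omega_M$, for $M\le n\le\bar M$, we have $\hat S_n=S_n$, and $\tilde X_{ij}^2\le2\varepsilon_0U_n$ for $i\le n$, $j\le N$. Put
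$$\xi_{nj}=\sum_ix_{ni}\tilde X_{ij},\qquad s_n(z)=x_n^T(\tilde S_n-z)^{-1}x_n-m(z),$$
and let $\mathrm E_j$ be the conditional expectation given the first $j$ columns.

We write $V\prec a$, or $V=O_\prec(a)$, if $\mathrm P(|V|>M^\varepsilon a)\le M^{-D}$ for all $\varepsilon,D>0$ and all large $M$. Such bounds are uniform in $n\in[M,\bar M]$ and in all other parameters. We take $\eta=M^{-\delta}$, where $\delta>0$ is small and chosen last. We write $V=O_*(a)$ if $V\prec\eta^{-C}a$ with $C$ independent of $\delta$.

The variables built from $\tilde X$ below are bounded by powers of $M$. For such variables, and nonrandom $a\ge M^{-C}$, the relation $V\prec a$ is equivalent to the corresponding bounds on all moments. It is therefore preserved by conditional expectations, by averages over parameters, and by maxima over polynomially many indices. Lemma B.4 gives the following rule for $M^{1+o(1)}$ martingale differences $d_j$:
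$$d_j\prec a,\quad\mathrm E_{j-1}|d_j|^2\prec b^2/M\quad\Longrightarrow\quad\sum_jd_j\prec a+b.\tag{2.10}$$

### 2.4. A simultaneous Gaussian approximation

Write $D_n=\sqrt n\,\Delta_n$ and $\mathrm P_M(\cdot)=\mathrm P(\,\cdot\cap\Omega_M)$.

**Proposition 2.2.** *Assume (1.3) and fix $0<\varepsilon<1$. There are $\varepsilon_0,c>0$ such that, for all large $M$, all nonempty $J\subset[M,\bar M]$ and all real $u$,*
$$\mathrm P_M\big(\max_JD_n>u+\varepsilon w(J)\big)\le\mathrm P\big(\max_J\|Z_n\|>u\big)+M^{-c},\tag{2.11}$$
$$\mathrm P_M\big(\max_JD_n<u-\varepsilon w(J)\big)\le\mathrm P\big(\max_J\|Z_n\|<u\big)+M^{-c},\tag{2.12}$$
$$\mathrm P_M\big(\min_JD_n<u-M^{-c}\big)\le\mathrm P\big(\min_J\|Z_n\|_*<u\big)+M^{-c}.\tag{2.13}$$
*If $|J|\le M^{1-\varepsilon}$, then also*
$$\mathrm P_M\big(\min_JD_n>u+M^{-c}\big)\le\mathrm P\big(\min_J\|Z_n\|>u\big)+M^{-c}.\tag{2.14}$$

We pass to almost sure statements in two ways. If $\mathrm P_M(E_M)$ is summable along $M=2^k$, then almost surely only finitely many of these $E_M$ occur. If $\mathrm P_M(E_M)\to0$ along some sequence, then almost surely infinitely many $E_M$ fail.

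## 3. Proof of Theorem 1.1

We begin with bounds that hold infinitely often.

**Lemma 3.1.** *Assume (1.3) and let $\sigma_*=\liminf\sigma_n$. Almost surely,*
$$\limsup\frac{D_n}{\sqrt{2\log\log n}}\ge\sigma_*,\qquad\liminf\sqrt{\log\log n}\,D_n\le\frac\pi2 .$$
*If $x_n=e_n$, both bounds hold with $\log n$ in place of $\log\log n$.*

*Proof.* Let $Z_n'\overset d=Z_n$, $n\in J$, be independent, and let $|J|$ and $\min J$ tend to infinity. By the normal tail estimate and Lemma 2.1(b), with probability tending to one,
$$\max_J\|Z_n'\|\ge(1-\varepsilon)\sigma_*\sqrt{2\log|J|},\qquad\min_J\|Z_n'\|\le\frac{(1+\varepsilon)\pi}{2\sqrt{\log|J|}} .$$
Take $J=J_M$ from Lemma 2.1(d). Apply (2.12) and (2.14), note that $\log\log n\sim\log|J_M|$ on $J_M$, and let $\varepsilon\to0$.

If $x_n=e_n$, the $Z_n$ are themselves independent by (2.8). In that case take for $J$ the first $\lfloor M^{1-\varepsilon}\rfloor$ integers of $[M,2M]$. ∎

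Assume (1.3), and put $\ell_n=w_n+\sqrt{\log\log n}$. This sequence is nondecreasing.

*The upper bound in (1.4).* For $M=2^k$, divide $[M,2M]$ into the sets $J_l=\{n:2^l\le\ell_n<2^{l+1}\}$. At most $k$ of them are nonempty. Each nonempty one satisfies $w(J_l)\le2^{l+1}$ and $4^{l+1}\ge\log\log M$. By Lemma 2.1(a) and Gaussian concentration, for $C_1$ large,
$$\mathrm P\big(\max_{J_l}\|Z_n\|>C_12^l\big)\le\exp(-cC_1^24^l)\le k^{-3}.$$
Now (2.11) shows that almost surely $D_n\le(C_1+2)\ell_n$ for all large $n$.

*The lower bound in (1.4).* If $w_n\le4\sqrt{\log\log n}$ for all large $n$, Lemma 3.1 applies. Otherwise, take a large $n$ with $w_n>4\sqrt{\log\log n}$, and cut $\{1,\dots,n\}$ at the powers of 2. Gaussian concentration and a union bound over the resulting blocks $J$ give
$$w_n\le\max_Jw(J)+2\sqrt{\log\log n}.$$
Hence some block has $w(J)\ge w_n/2\ge\ell_n/4$. Along such $n$ we have $w(J)\to\infty$, and so $\min J\to\infty$. Lemma 2.1(a), concentration and (2.12) show that $\max_{n'\in J}D_{n'}\ge c\,w(J)$ with probability tending to one. Since $\ell_{n'}\le4w(J)$ on $J$, the lower bound follows.

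For $x_n=e_n$ we have $\ell_n\sim\sqrt{2\log n}$. The next lemma therefore completes the proof of Theorem 1.1.

**Lemma 3.2.** *Let $x_n=e_n$.*

(a) *If $\mathrm EX_{11}^4=\infty$, then $\limsup\Delta_n=1$ almost surely.*

(b) *Let $U_n$ be either sequence of Section 2.3. If the corresponding moment condition fails, then $\limsup n\Delta_n/U_n=\infty$ almost surely.*

*Proof.* The distribution $H^{S_n}$ has mean $a_n=N^{-1}\sum_{j\le N}X_{nj}^2$ and variance $V_n=\sum_{i<n}(S_n)_{in}^2$. The $a_n$ are independent, because they use different rows.

(a) Fix $A>4$. We have $\mathrm P(a_n\ge A)\ge cN\,\mathrm P(X_{11}^2\ge AN)$, and the sum of these bounds diverges. So $a_n\ge A$ infinitely often, almost surely.

Given the rows with index at least $n$, the mean of $V_n$ is $(n-1)a_n/N\le a_n$. The event that $n$ is the *last* index in $[M,M']$ with $a_n\ge A$ depends only on those rows. By Markov's inequality, this index satisfies $V_n\le\sqrt A\,a_n$ with conditional probability at least $1-A^{-1/2}$. Let $M'\to\infty$ and then $M\to\infty$. With probability at least $1-A^{-1/2}$, infinitely many $n$ satisfy both inequalities. For those $n$, Chebyshev's inequality gives
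$$\Delta_n\ge1-H^{S_n}(4)\ge1-\frac{A^{3/2}}{(A-4)^2}.$$
Let $A\to\infty$.

(b) By (a), we may assume $\mathrm EX_{11}^4<\infty$. Then $\|S_n\|\le4$ for all large $n$, by Lemma B.2. Since $F$ has mean 1, it follows that $|a_n-1|\le4\Delta_n$.

Fix $A>0$ and put $\pi_n=\mathrm P(X_{11}^2>3AU_n)$. For $j\le N$, consider the event that $X_{nj}^2$ is the only one of $X_{n1}^2,\dots,X_{nN}^2$ above $3AU_n$, and that $|\sum_{l\le N,\,l\ne j}(X_{nl}^2-1)|\le AU_n$. These events are disjoint. Since $U_n^2/N\to\infty$, Chebyshev's inequality shows that each has probability at least $\pi_n/2$. Hence
$$\mathrm P\big(N(a_n-1)>AU_n\big)\ge N\pi_n/2 .$$
The sum over $n$ diverges because (2.9) fails. Apply the second Borel–Cantelli lemma and let $A\to\infty$. ∎

## 4. The Gaussian approximation

This section proves Proposition 2.2. We are in Case A, so $q=M^{-1/4}$. Define
$$h_{nj}=\xi_{nj}^2\mathrm I(|\xi_{nj}|>M^{1/8})-\mathrm E\,\xi_{nj}^2\mathrm I(|\xi_{nj}|>M^{1/8}),$$
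$$L_n=N^{-1/2}\sum_{j\le N}h_{nj},\qquad Y_n=\sqrt n(\hat H-F)-L_n\psi_1 .$$
On $\Omega_M$ we have
$$D_n=\|Y_n+L_n\psi_1\|.\tag{4.1}$$
For $2<\nu<4$, Lemma B.4 gives $\mathrm E|\xi_{nj}|^{2\nu}\le C_\nu$, and hence
$$\mathrm Eh_{nj}^2\le C_\nu M^{-(\nu-2)/4}.\tag{4.2}$$

**Step 1: the bound for $L_n$.** By (A.1) below and (2.10), $L_n\prec1$. We need the sharper bound
$$\mathrm P_M\big(\max_J|L_n|>C\varepsilon_0w(J)\big)\le2M^{-1/5},\tag{4.3}$$
with $C$ independent of $\varepsilon_0$.

Let $b_i=\max_{n\in J}|x_{ni}|$. Condition on $(|g_i|)$, choose the index that maximizes $b_i|g_i|$, and apply Jensen's inequality to the signs of the other coordinates. This gives $w(J)\ge\mathrm E\max_ib_i|g_i|$. Consequently, all but at most $\sqrt M$ indices $i$ satisfy
$$b_i^2\le b_i\le Cw(J)/\sqrt{\log M}.$$
By the seventh moment bound, outside an event of probability $M^{3/2-7/4+o(1)}\le M^{-1/5}$, all relevant entries of the exceptional rows satisfy $\tilde X_{ij}^2\le\varepsilon_0\sqrt M$. In the other rows we use the bound supplied by $\Omega_M$. Together these give
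$$x_{ni}^2\tilde X_{ij}^2\le C\varepsilon_0w(J)\sqrt n=:B_n\qquad(n\in J,\ i\le n,\ j\le N).$$
Apply Lemma B.5, with a large constant $R$, to $\xi_{nj}=\sum_ix_{ni}\tilde X_{ij}$. Outside a further event of probability $M^{-1}$, we get $|h_{nj}|\le CB_n$ for all these $n$ and $j$. By (4.2) with $\nu=3$, the variance of $\sum_jh_{nj}$ is at most $M^{-1/5}B_n^2$. A second application of Lemma B.5 gives $|\sum_jh_{nj}|\le CB_n$ for all $n\in J$, outside another event of probability $M^{-1}$. This proves (4.3).

Next, Lemma B.4 and (4.2) give
$$\mathrm E|L_n|^\nu\le C_\nu\big(M^{-\nu(\nu-2)/8}+M^{1-\nu/2}\big).$$
For $\nu$ close to 4, this is at most $M^{-1+\varepsilon/2}$. Therefore
$$\mathrm P\big(\max_J|L_n|>M^{-\varepsilon/16}\big)\le M^{-\varepsilon/4}\qquad\text{if }|J|\le M^{1-\varepsilon}.\tag{4.4}$$

**Step 2: a martingale with small increments.** Let $\gamma_{nj}(z)$ be the martingale differences of Lemma A.1. For $t\in K$ put
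$$d_j(n,t)=\sqrt n\,\mathcal I\gamma_{nj}(t)-N^{-1/2}h_{nj}\,\mathcal I(m\omega)(t)\qquad(j\le N),$$
and $d_j(n,t)=0$ for $j>N$. Also put $Z_n^\eta(t)=\sum_k\zeta_k(n)\,\mathcal I(m\omega^k)(t)$. For small $\delta$, Lemmas C.1 and A.1, together with (2.7) and $L_n\prec1$, give
$$Y_n(t)=\sum_jd_j(n,t)+O_\prec(\eta^{1/2}),\qquad Z_n(t)=Z_n^\eta(t)+O_\prec(\eta^{1/2}).\tag{4.5}$$

We check the hypotheses of Lemma A.4. Since $|\xi_{nj}^2-1-h_{nj}|\le M^{1/4}$, Lemma A.1 gives
$$d_j(n,t)=N^{-1/2}(\xi_{nj}^2-1-h_{nj})\,\mathcal I(m\omega)(t)+O_*(M^{-1/4})=O_*(M^{-1/4}).$$
The conditional variance of $\sqrt n\,\mathcal I\gamma_{nj}(t)$ is $O_*(M^{-1})$, and that of the subtracted term is $O(M^{-5/4})$. So the subtraction changes conditional covariances by $O_*(M^{-9/8})$.

Now integrate Lemma A.3, using $2\Re\gamma_{nj}(z)=\gamma_{nj}(z)+\gamma_{nj}(\bar z)$. We find that $\mathrm E_{j-1}d_j(n,t)d_j(n',t')$ is within $O_*(M^{-9/8})$ of a nonrandom number, and hence of its own mean. We also find that
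$$\sum_j\mathrm E\,d_j(n,t)d_j(n',t')=\mathrm EZ_n^\eta(t)Z_{n'}^\eta(t')+O_*(M^{-1/8}).$$
Thus Lemma A.4 applies to any polynomially large collection of the variables $\pm\sum_jd_j(n,t)$, repetitions allowed.

**Step 3: conclusion.** Let $\mathcal B=M^{-1}\mathbb Z\cap[-M^{1/4},M^{1/4}]$, and consider the three statistics
$$\max_{n\in J}\|Y_n\|,\qquad\min_{n\in J}\|Y_n\|,\qquad\min_{n\in J,\ b\in\mathcal B}\|Y_n+b\psi_1\|.\tag{4.6}$$
Restrict $t$ to a grid of mesh about $M^{-1}$ in $K$ that contains both endpoints. Since $\hat H$ is monotone and $F,\psi_1$ are Lipschitz, each statistic changes by $O_\prec(M^{-1/2})$. The same holds with $Z_n$ in place of $Y_n$, by the modulus of continuity of the Brownian bridge. By (4.5) and Lemma A.4, the law of each statistic in (4.6) is within Lévy distance $M^{-c}$ of that of its counterpart for $Z_n$.

By (4.1), the first statistic and (4.3) give (2.11) and (2.12), once $\varepsilon_0$ is small. The second statistic and (4.4) give (2.14). Finally, since $L_n\prec1$, the third statistic is at most $\min_JD_n+C/M$ on $\Omega_M$, outside an event of probability $M^{-1}$. Its Gaussian counterpart is at least $\min_J\|Z_n\|_*$. This gives (2.13). ∎

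## 5. Proof of Theorem 1.3

Lemma 3.1 gives the inequalities in (a) and (b) that contain $\log\log n$. For $x_n=e_n$ it also gives the reverse of those that contain $\log n$. For the remaining bounds, let $M=2^k$ and $J=[M,2M]$. In the limsup statements, write $\sigma=\sigma(\mu)$.

For arbitrary directions, $\mathrm E\|Z_n\|\le C$. Gaussian concentration, Lemma 2.1(b) and a union bound give
$$\mathrm P\big(\max_J\|Z_n\|>(1+\varepsilon)\sigma\sqrt{2\log M}\big)\le M^{-\varepsilon},$$
$$\mathrm P\Big(\min_J\|Z_n\|_*<\frac{(1-\varepsilon)\pi}{2\sqrt{\log M}}\Big)\le M^{-\varepsilon}.$$
These bounds are summable in $k$, and $w(J)\le C\sqrt{\log M}$. Apply (2.11) and (2.13), and let $\varepsilon\to0$. This proves the inequalities that contain $\log n$.

Under (1.5), Lemma 2.1(a) and (c) show that $w(J)$ and $\mathrm E\max_J\|Z_n\|$ are bounded. Concentration and Lemma 2.1(c) give
$$\mathrm P\big(\max_J\|Z_n\|>(1+\varepsilon)\sigma\sqrt{2\log\log M}\big)\le(\log M)^{-1-\varepsilon},$$
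$$\mathrm P\Big(\min_J\|Z_n\|_*<\frac{(1-\varepsilon)\pi}{2\sqrt{\log\log M}}\Big)\le(\log M)^{-1-\varepsilon}.$$
These are again summable in $k$, so (2.11) and (2.13) complete the proof of (c). ∎

## 6. Proof of Theorem 1.5

The assertions for an infinite moment are Lemma 3.2. Sufficiency for $p=4$ is Lemma B.2(c). It remains to treat Case B. Let $M=2^k$ and $M\le n\le2M$.

By Lemma A.1, the martingale differences $\gamma_{nj}-(nN)^{-1/2}m\omega(\xi_{nj}^2-1)$ are $O_*(q^3)$, and their conditional variances are $O_*(M^{-2})$. Hence (2.10) gives
$$s_n(z)=\frac{m\omega}{\sqrt{nN}}\sum_{j\le N}(\xi_{nj}^2-1)+O_*(q^3+M^{-1/2}).$$
Since $4<p<8$, both $q^3$ and $M^{-1/2}$ are smaller than $q^2$ by a power of $M$. Choose $\delta$ small. Lemma C.1, the bound (2.7) and the grid of Section 4 show that, outside an event of probability $M^{-3}$,
$$\|\hat H-F\|\le\frac CN\Big|\sum_{j\le N}(\xi_{nj}^2-1)\Big|+q^2M^{-c}.$$

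On $\Omega_M$ we have $x_{ni}^2\tilde X_{ij}^2\le2\varepsilon_0U_n$. The sum above has variance at most $CN\le M^{-c}U_n^2$. Apply Lemma B.5 twice, as in Step 1 of Section 4. On $\Omega_M$, outside an event of probability $M^{-3}$, the sum is then at most $C\varepsilon_0U_n$ in absolute value, with $C$ independent of $\varepsilon_0$.

Summing over $n$ and $k$, we obtain $\limsup n^{1-4/p}\Delta_n\le C\varepsilon_0$ almost surely. Since $\varepsilon_0$ is arbitrary, the theorem follows. ∎

## Appendix A

In Lemmas A.1–A.3, $z=t+iv$ with $t\in K$ and $\eta\le|v|\le1/\eta$. Put $r_j=N^{-1/2}(\tilde X_{1j},\dots,\tilde X_{nj})^T$ and
$$G=(\tilde S_n-z)^{-1},\qquad G_j=(\tilde S_n-r_jr_j^T-z)^{-1},\qquad\beta_j=(1+r_j^TG_jr_j)^{-1}.$$
Then $\|G\|,\|G_j\|\le1/\eta$, $|\beta_j|\le|z|/|v|$, and $G=G_j-\beta_jG_jr_jr_j^TG_j$.

Let the vector $a$ and the matrix $B$ be independent of column $j$, and let $\mathrm E^{(j)}$ denote integration over that column. Bernstein's inequality and Lemma B.3 give
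$$r_j^Ta\prec q\|a\|_\infty+M^{-1/2}\|a\|,\qquad\mathrm E^{(j)}|r_j^Ta|^4\le CM^{-2}\|a\|^4,\tag{A.1}$$
$$r_j^TBr_j-N^{-1}\operatorname{tr}B\prec q^2\|B\|.\tag{A.2}$$

Let $a,a'$ be nonrandom unit vectors. By Lemma B.1, integration by parts and polarization, $a^TGa'=m\,a^Ta'+O_*(q^2)$. By (A.1), the same holds for $G_j$. Averaging over coordinate vectors gives $N^{-1}\operatorname{tr}G_j=y_nm+O_*(q^2)$. With (A.2), we obtain
$$a^TG_ja'=m\,a^Ta'+O_*(q^2),\qquad\beta_j=\beta+O_*(q^2).\tag{A.3}$$

**Lemma A.1.** *Let $\gamma_{nj}(z)=-\beta(\mathrm E_j-\mathrm E_{j-1})(r_j^TG_jx_n)^2$. In Cases A and B,*
$$s_n=\sum_{j\le N}\gamma_{nj}+O_*(q^4),\qquad\gamma_{nj}=\frac{m\omega}{\sqrt{nN}}(\xi_{nj}^2-1)+O_*(q^3),$$
*and $\mathrm E_{j-1}|\gamma_{nj}|^2=O_*(M^{-2})$.*

*Proof.* By Lemma B.1, $\mathrm Es_n=O_*(M^{-1})=O_*(q^4)$. Also
$$s_n-\mathrm Es_n=-\sum_j(\mathrm E_j-\mathrm E_{j-1})\beta_j(r_j^TG_jx_n)^2 .$$
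Replace $\beta_j$ by $\beta$. By (A.1) and (A.3), the errors are martingale differences of size $O_*(q^4)$, with conditional variances $O_*(q^4M^{-2})$. Rule (2.10) proves the first claim.

By (A.3), the vector $a=G_jx_n-mx_n$ has $\|a\|_\infty=O_*(q^2)$. So (A.1) gives $r_j^Ta=O_*(q^2)$ and $r_j^Tx_n\prec q$. Thus
$$(r_j^TG_jx_n)^2=m^2\xi_{nj}^2/N+O_*(q^3).$$
Since $-\beta m^2=m\omega/\sqrt{y_n}$, this is the second claim. The last claim follows from (A.1). ∎

Primed symbols now refer to a second dimension $n'\in[M,\bar M]$ and a second spectral parameter $z'$. Vectors and matrices are padded with zeros, and $P,P'$ are the projections on the first $n$ and $n'$ coordinates. Fix $j\le N\wedge N'$. Let $G'$ be built from the first $j$ columns of the array and from *independent copies* of the later columns.

**Lemma A.2.** *Put $\tau_j=j\rho(n,n')/\sqrt{NN'}$. For nonrandom unit vectors $a,a'$,*
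$$a^TGG'a'=\frac{mm'}{1-\tau_j\omega\omega'}\,a^TPP'a'+O_*(q^2).$$
*The same holds for $G_jG_j'$.*

*Proof.* Remove one column from whichever of $G,G'$ contain it. Then $a^TGG'a'$ changes by at most three terms. Each is $O_*(1)$ times a product of two linear forms as in (A.1), whose coefficient vectors have norm $O_*(1)$. So the change is $O_*(q^2)$, and its second moment with respect to that column is $O_*(M^{-2})$. Put $\Gamma=\mathrm EGG'$. By (2.10),
$$a^TGG'a'=a^T\Gamma a'+O_*(q^2),\qquad\operatorname{tr}GG'=\operatorname{tr}\Gamma+O_*(Mq^2).$$
Both estimates remain true with one column removed.

The identity $-zG=P-\sum_k\beta_kr_kr_k^TG_k$ gives
$$-z\,a^T\Gamma a'=m'a^TPP'a'-\sum_{k\le N}\mathrm E\,\beta_k(a^Tr_k)(r_k^TG_kG'a')+O_*(q^2).$$
For $k>j$, the matrix $G'$ is independent of $r_k$. By (A.1) and (A.3), the $k$th expectation is $\beta N^{-1}a^T\Gamma a'+O_*(q^2/M)$.

For $k\le j$, insert $G'=G_k'-\beta_k'G_k'r_k'r_k'^TG_k'$. This produces the same term, and in addition
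$$-\mathrm E\,\beta_k\beta_k'(r_k^TG_kG_k'r_k')(a^Tr_k)(r_k'^TG_k'a')=-\frac{\beta\beta'\operatorname{tr}\Gamma}{NN'}\,m'a^TPP'a'+O_*(q^2/M).$$
Here we used (A.2) and (A.3) to replace the first three factors, and then integrated over column $k$. Since $\beta-z=1/m$, we arrive at
$$a^T\Gamma a'=\lambda\,a^TPP'a'+O_*(q^2),\qquad\lambda=mm'\Big(1+\frac{j\beta\beta'\operatorname{tr}\Gamma}{NN'}\Big).$$

Summing over coordinate vectors gives $\operatorname{tr}\Gamma=\lambda(n\wedge n')+O_*(Mq^2)$. Also $\beta m\beta'm'=\omega\omega'\sqrt{NN'/(nn')}$. Hence
$$\lambda(1-\tau_j\omega\omega')=mm'+O_*(q^2).$$
Finally $\tau_j\le1$, so $|1-\tau_j\omega\omega'|\ge c\eta$ by (2.4). ∎

**Lemma A.3.** *In Case A, there are nonrandom numbers $\Xi_j$, $j\le N\wedge N'$, such that*
$$\sqrt{nn'}\,\mathrm E_{j-1}\gamma_{nj}(z)\gamma_{n'j}(z')=\Xi_j+O_*(M^{-3/2}),$$
$$\sum_j\Xi_j=\sum_{k\ge1}m\omega^k\,m'\omega'^k\,\mathrm E\zeta_k(n)\zeta_k(n')+O_*(M^{-1/2}).$$

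*Proof.* Write $x=x_n$, $x'=x_{n'}$ and $B=\mathrm E_{j-1}(G_jxx^TG_j)$, and define $B'$ in the same way. These matrices are symmetric, and $\gamma_{nj}=-\beta(r_j^TBr_j-N^{-1}\operatorname{tr}B)$. Expanding the quadratic forms,
$$\mathrm E_{j-1}\gamma_{nj}\gamma_{n'j}=\frac{\beta\beta'}{NN'}\Big(2\operatorname{tr}BB'+\tilde\kappa\sum_iB_{ii}B'_{ii}\Big),$$
where $\tilde\kappa=\mathrm E\tilde X_{11}^4-3=\kappa+O(M^{-1/2})$.

We have $\operatorname{tr}BB'=\mathrm E_{j-1}(x^TG_jG_j'x')^2$, which is evaluated by Lemma A.2. By (A.3), $B_{ii}=m^2x_i^2+O_*(q^2)$. Also $\sum_i|B_{ii}|\le\eta^{-2}$, and the same bounds hold for $B'$. Thus the first claim holds with
$$\Xi_j=\frac{m\omega\,m'\omega'}{\sqrt{NN'}}\Big(\frac{2(x^Tx')^2}{(1-\tau_j\omega\omega')^2}+\kappa\sum_ix_i^2x_i'^2\Big).$$
The sum over $j$ is a Riemann sum in the variable $j/\sqrt{NN'}\in[0,\rho(N,N')]$. Up to $O_*(M^{-1})$, it equals
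$$m\omega\,m'\omega'\,\rho(N,N')\Big(\frac{2(x^Tx')^2}{1-\rho(n,n')\rho(N,N')\omega\omega'}+\kappa\sum_ix_i^2x_i'^2\Big).$$
Expand the geometric series and compare with (2.8). ∎

**Lemma A.4.** *Let $\mathcal A$ be a set of at most $M^C$ elements, partitioned into sets $\mathcal A_i$. For nonrandom $b_a$, let $\Psi(u)=\min_i\max_{a\in\mathcal A_i}(u_a+b_a)$. Let $d_j\in\mathbb R^{\mathcal A}$, $j\le M^{1+o(1)}$, be martingale differences bounded by a power of $M$, with covariance matrices $\Sigma_j$. Let $V$ be a centered Gaussian vector. Suppose that, entry by entry,*
$$d_j=O_*(M^{-1/4}),\qquad\Sigma_j=O_*(M^{-1}),$$
$$\mathrm E_{j-1}d_jd_j^T-\Sigma_j=O_*(M^{-9/8}),\qquad\sum_j\Sigma_j-\mathrm EVV^T=O_*(M^{-1/8}).$$
*If $\delta$ is small enough, then for large $M$ the laws of $\Psi(\sum_jd_j)$ and $\Psi(V)$ are within Lévy distance $M^{-1/40}$.*

*Proof.* Put $\vartheta=M^{1/32}$ and
$$f_i(u)=\log\sum_{a\in\mathcal A_i}e^{\vartheta(u_a+b_a)},\qquad f=-\log\sum_ie^{-f_i}.$$
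Then $|f-\vartheta\Psi|\le\log|\mathcal A|$. Let $\chi$ be a fixed smooth function that increases from 0 to 1 on $[0,1]$ and is constant on each side of it. Put $\Phi=\chi(f-u_0)$. It suffices to prove, uniformly in $u_0\in\mathbb R$, that
$$\mathrm E\Phi\Big(\sum_jd_j\Big)-\mathrm E\Phi(V)=O_*(M^{-1/16}).\tag{A.4}$$

For $a\in\mathcal A_i$, let $\pi_a=e^{f-f_i}e^{\vartheta(u_a+b_a)-f_i}$. These weights sum to 1, and $\pi_a(u+h)\le e^{4\vartheta\|h\|_\infty}\pi_a(u)$. The directional derivatives of the logarithm of a sum of exponentials are cumulants under the associated weights. So the chain rule and Hölder's inequality give
$$\sum_{a,a'}|\partial_a\partial_{a'}\Phi|\le C\vartheta^2,\qquad|D^3\Phi(u)[h,h,h]|\le C\vartheta^3\sum_a\pi_a(u)|h_a|^3 .$$

Take $g_j\sim N(0,\Sigma_j)$, independent of each other and of the martingale. Let $W_j=\sum_{l<j}d_l+\sum_{l>j}g_l$, and expand $\mathrm E\Phi(W_j+d_j)-\mathrm E\Phi(W_j+g_j)$ around $W_j$. The linear terms vanish, and the quadratic terms differ by $O_*(\vartheta^2M^{-9/8})$.

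For $h=d_j$ or $h=g_j$, we have $\|h\|_\infty=O_*(M^{-1/4})$. So outside an event of probability $M^{-D}$ we have $\vartheta\|h\|_\infty\le1$, and the remainder is at most
$$C\vartheta^3\|h\|_\infty\sum_a\pi_a(W_j)h_a^2 .$$
The exceptional event contributes negligibly. Conditioning on $W_j$, we see that the mean remainder is $O_*(\vartheta^3M^{-5/4})$.

Summing over $j$ gives (A.4) with $\sum_jg_j$ in place of $V$. Gaussian interpolation between $\sum_jg_j$ and $V$ costs a further $O_*(\vartheta^2M^{-1/8})$. ∎

*Proof of Lemma 2.1.* Regard $\psi_k$ and $Z_n$ as functions of $\theta\in[0,\pi]$. By (2.2), $\psi_k$ is Lipschitz in $(\theta,y_n)$, uniformly in $k$. Integration by parts gives $|\psi_k|\le C/k$. For $n,n'\in[M,2M]$, put
$$d=|\theta-\theta'|+|\log(n/n')|+|\log(N/N')|.$$
By (2.8), $\mathrm E|\zeta_k(n)-\zeta_k(n')|^2\le C\min(1,kd)+C\|x_n-x_{n'}\|^2$. Both $\min(k^{-2},d^2)$ and $k^{-2}\min(1,kd)$ are at most $k^{-3/2}d^{1/2}$. Hence
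$$\mathrm E|Z_n(\theta)-Z_{n'}(\theta')|^2\le Cd^{1/2}+C\|x_n-x_{n'}\|^2.\tag{A.5}$$

(a) Add to $g^Tx_n$ three independent fractional Brownian motions of index $1/4$, evaluated at $\theta$, $\log(n/M)$ and $\log(N/M)$. By (A.5), a multiple of this process has larger increments than $Z_n(\theta)$. The Sudakov–Fernique inequality gives the upper bound.

For the lower bound, integration by parts gives $\zeta_2(n)=-\int_Kp_2'(t)Z_n(t)\,dt$. Thus $\|Z_n\|\ge c|\zeta_2(n)|$. Moreover,
$$\mathrm E|\zeta_2(n)-\zeta_2(n')|^2\ge4-4(x_n^Tx_{n'})^2\ge2\min_\pm\|x_n\pm x_{n'}\|^2 .$$
Let $(J_s)$ be an admissible sequence for $J$, in the sense of Lemma B.6(d). The sets $T_{s+1}=\{\pm x_n:n\in J_s\}$, together with any singleton $T_0$, are admissible for $\{\pm x_n:n\in J\}$. That lemma therefore gives
$$w(J)\le C+C\,\mathrm E\max_J\zeta_2(n)\le C\,\mathrm E\max_J|\zeta_2(n)| .$$

(b) By Kolmogorov's formula, $\log\mathrm P(\sqrt2\|\mathbb B\|\le r)\sim-\pi^2/(4r^2)$. Note that $c\le\|\psi_1\|\le1$. Independence and Anderson's inequality give
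$$\mathrm P(\|Z_n\|\le r)\ge\mathrm P(|\zeta_1(n)|\le r^2)\,\mathrm P(\sqrt2\|\mathbb B\|\le r-r^2),$$
and the first factor is at least $cr^2$.

Since $\|Z_n\|_*$ does not involve $\zeta_1$, for the upper bound we may take $Z_n=\sqrt2\,\mathbb B\circ F$. Suppose that $\|Z_n\|\le r^{-2}$ and $\|Z_n\|_*\le r$. Then $\|Z_n+b\psi_1\|\le r+r^2$ for one of $O(r^{-4})$ fixed values $b\in r^2\mathbb Z$. By Anderson's inequality,
$$\mathrm P(\|Z_n\|_*\le r)\le e^{-cr^{-4}}+Cr^{-4}\,\mathrm P(\sqrt2\|\mathbb B\|\le r+r^2).$$
As $\|Z_n\|_*\le\|Z_n\|$, these two bounds prove (b).

(c) Dudley's bound and (1.5) give $w([M,2M])\le C$. They also apply to $Z$, because the right side of (A.5) is now at most $Cd^{c}$. Cover the range of $(\log n,\log N)$ by $O(r^{-2A})$ squares of side $r^A$, and choose one index $n'$ in each occupied square.

For a large constant $A\ge5$, the supremum of $|Z_n(\theta)-Z_{n'}(\theta)|$ over $\theta$ and over $n$ in the square of $n'$ has mean $O(r^4)$. The variances are $O(r^8)$. So outside an event of probability $e^{-cr^{-4}}$, all these suprema are at most $r^2$, and $\max_n\|Z_n\|\le r^{-2}$.

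The minimizing $b$ in $\|Z_n\|_*$ is then $O(r^{-2})$, while $\psi_1$ varies by $O(r^A)$ within a square. Hence $\|Z_{n'}\|_*\le\|Z_n\|_*+2r^2$. Now use (b) and a union bound over the squares.

(d) Let $R=\lceil\log M\rceil$, $n_l=MR^l$ and $N_l=N(n_l)$. Take
$$J_M=\Big\{n_l:1\le l\le\frac{\log M}{2(\log\log M)^2}\Big\}\subset[M,\bar M].$$
Realize $\zeta_k(n)$ as $N^{-k/2}W_k(N^k,n)$, where the $W_k$ are independent centered Gaussian fields with
$$\mathrm EW_k(s,n)W_k(s',n')=(s\wedge s')\,\rho(n,n')^{k-1}Q_k(x_n,x_{n'}).$$
Write $W_k(N_l^k,n_l)$ as $W_k(N_{l-1}^k,n_l)$ plus an increment. The increments are independent over all $k$ and $l$. Replace each $W_k(N_{l-1}^k,n_l)$ by a new independent variable with the same law. This defines independent processes $Z'_{n_l}\overset d=Z_{n_l}$.

The coefficients of $Z_{n_l}-Z'_{n_l}$ are independent over $k$ and have variances at most $C/R$. By (2.5) and Anderson's inequality,
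$$\mathrm P\big(\|Z_{n_l}-Z'_{n_l}\|>R^{-1/3}\big)\le\mathrm P\big(C\|\mathbb B\|>R^{1/6}\big)\le2e^{-cR^{1/3}}.$$
Since $|J_M|\le R$, a union bound finishes the proof. ∎

## Appendix B

The following known results are stated in the special cases that we use.

**Lemma B.1** ([19], Theorems 1.5 and 3.4). *Fix $0<\phi\le1/4$ and $\tau>0$. For each $n$, let the entries be independent and real, with mean 0, variance 1, uniformly bounded fourth moments, and absolute values at most $N^{1/2-\phi}$. Let $y_n$ stay in a compact subset of $(0,1)$. Then, uniformly in the unit vector $x$, and with $\prec$ defined in terms of $N$,*
$$\|\mathrm EH^{S_n}-F_{y_n}\|\prec N^{-1},\qquad\|H^{S_n}-F_{y_n}\|\prec N^{-2\phi},$$
$$x^T(S_n-z)^{-1}x-m(z)\prec N^{-2\phi}+(Nv)^{-1/2}\qquad(z=t+iv,\ t\in K,\ N^{-1+\tau}\le v\le1).$$

For $\tilde X$, every $\phi<1/2-2/p$ is allowed, so $N^{-2\phi}$ may be replaced by $q^2$.

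**Lemma B.2** ([4], Theorems 5.9 and 5.11; [1], Theorem 1).

(a) *Under the hypotheses of Lemma B.1, $\mathrm P(\|S_n\|>5)=O(N^{-D})$ for every $D$.*

(b) *In the setting of Section 1, if $\mathrm EX_{11}^4<\infty$, then $\|S_n\|\to(1+\sqrt y)^2$ almost surely.*

(c) *Under the hypotheses of (b), $H^{S_n}\to F_y$ weakly, almost surely, for every sequence of directions. Hence $\Delta_n\to0$ almost surely.*

**Lemma B.3** ([2], Lemma 2.7). *If the vector $X$ has i.i.d. standardized entries, $B$ is nonrandom and $l\ge2$, then*
$$\mathrm E|X^TBX-\operatorname{tr}B|^l\le C_l\big\{(\mathrm EX_1^4\operatorname{tr}BB^*)^{l/2}+\mathrm E|X_1|^{2l}\operatorname{tr}(BB^*)^{l/2}\big\}.$$

**Lemma B.4** (Burkholder; see [2], Lemma 2.1). *For martingale differences $d_j$ and $l\ge2$,*
$$\mathrm E\Big|\sum_jd_j\Big|^l\le C_l\Big\{\mathrm E\Big(\sum_j\mathrm E_{j-1}|d_j|^2\Big)^{l/2}+\sum_j\mathrm E|d_j|^l\Big\}.$$

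**Lemma B.5** (Bennett's inequality; see [9]). *Let $V_i$ be independent, real and centered, with total variance $s^2$. For $u>0$ and $R\ge1$,*
$$\mathrm P\Big(\Big|\sum_iV_i\Big|\ge Ru,\ \max_i|V_i|\le u\Big)\le2(es^2/u^2)^R .$$

**Lemma B.6** (see [10, 18]). *Let $(V_t)_{t\in T}$ be a bounded separable centered Gaussian process, and let $d(s,t)^2=\mathrm E(V_s-V_t)^2$.*

(a) (Concentration.) *Each tail of $\sup|V_t|-\mathrm E\sup|V_t|$ beyond $u$ has probability at most $\exp\{-u^2/(2\sup\operatorname{Var}V_t)\}$.*

(b) (Sudakov–Fernique; Dudley.) *$\mathrm E\sup V_t$ is monotone in $d$. It is at most $C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$, where $\mathcal N(u)$ is the covering number of $(T,d)$ at radius $u$.*

(c) (Anderson.) *$\mathrm P(\|V+f\|\le r)\le\mathrm P(\|V\|\le r)$ for every nonrandom $f$.*

(d) (Talagrand.) *Call subsets $T_s\subset T$ admissible if $|T_0|=1$ and $|T_s|\le2^{2^s}$. Up to universal constant factors, $\mathrm E\sup V_t$ equals the infimum of $\sup_t\sum_{s\ge0}2^{s/2}d(t,T_s)$ over admissible sequences.*

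## Appendix C

This appendix accounts for centering and rescaling, and for the spectral scales that $\mathcal I$ omits.

**Lemma C.1.** *In Cases A and B, if $\delta\le1/2$, then uniformly in $t\in K$,*
$$\hat H(t)-F(t)=\mathcal Is_n(t)+O_\prec(q^2\eta^{1/2}).$$

*Proof.* All moments of order below $p$ are finite, and the truncation level is at least $M^{2/p}$. Hence
$$|\mathrm E\hat X_{11}|\prec M^{2/p-2},\qquad|\operatorname{Var}\hat X_{11}-1|\prec M^{4/p-2}.$$
With Lemma B.2(a), this gives
$$\|\hat S_n-\tilde S_n\|\prec M^{2/p-3/2}+M^{4/p-2}\prec M^{-1}.$$

Let $v_0=M^{-3/4}$ and $z=t+iv$ with $v\ge v_0$. For $v\le1$, Lemma B.1 gives
$$s_n(z)\prec\min(1,q^2v^{-1/2}).\tag{C.1}$$
In particular, $\|Gx_n\|^2=v^{-1}\Im\,x_n^TGx_n\prec1/v$ for $v\le1$. For $v\ge1$ we have $\|Gx_n\|^2\le v^{-2}$.

Put $\hat G=(\hat S_n-z)^{-1}$ and $\hat s_n=x_n^T\hat Gx_n-m$. Since $\|\hat G\|\,\|\hat S_n-\tilde S_n\|\prec M^{-1/4}$, the resolvent identity gives first $\|\hat Gx_n\|\prec\|Gx_n\|$ and then
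$$\hat s_n(z)-s_n(z)\prec\frac1{Mv(1+v)}.\tag{C.2}$$

It follows that $\hat H$ gives the interval $[t-v,t+v]$ mass at most $2v\,\Im\,x_n^T\hat Gx_n\prec v$. A dyadic decomposition then yields
$$\int\min\Big(1,\frac{v_0}{|\lambda-t|}\Big)\,d\hat H(\lambda)\prec v_0 ,$$
and the same bound holds for $F$. The integrand dominates the difference between $\mathrm I(\lambda\le t)$ and $\frac12-\frac1\pi\arctan\frac{\lambda-t}{v_0}$. By (2.6) and (C.2),
$$\hat H(t)-F(t)=-\frac1\pi\int_{v_0}^\infty\Re s_n(t+iv)\,dv+O_\prec(M^{-3/4}).$$

By (C.1), the range $v_0\le v\le\eta$ contributes $O_\prec(q^2\eta^{1/2})$. When $\|\tilde S_n\|\le5$, integration by parts gives $|s_n(z)|\le5v^{-2}\|\tilde H-F\|$. So the range $v\ge1/\eta$ contributes $O_\prec(q^2\eta)$. Finally, $M^{-3/4}\le q^2\eta^{1/2}$. ∎

## References

[1] Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* **35** 1532–1572.

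[2] Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* **26** 316–345.

[3] Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32** 553–605.

[4] Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

[5] Bao, Z., Cipolloni, G., Erdős, L., Henheik, J. and Kolupaiev, O. (2025). Law of fractional logarithm for random matrices. arXiv:2503.18922.

[6] Belloni, A. and Oliveira, R. I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. Preprint.

[7] Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

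[8] Chung, K. L. (1949). An estimate concerning the Kolmogoroff limit distribution. *Trans. Amer. Math. Soc.* **67** 36–50.

[9] Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16** 643–660.

[10] Lifshits, M. A. (1995). *Gaussian Random Functions*. Kluwer.

[11] Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1** 457–483.

[12] Mogul'skii, A. A. (1979). On the law of the iterated logarithm in Chung's form for functional spaces. *Theory Probab. Appl.* **24** 405–413.

[13] Pan, G. M. and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* **18** 1232–1270.

[14] Paquette, E. and Zeitouni, O. (2017). Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm. *Ann. Probab.* **45** 4112–4166.

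[15] Peccati, G. and Turchi, N. (2023). The discrepancy between min–max statistics of Gaussian and Gaussian-subordinated matrices. *Stochastic Process. Appl.* **158** 315–341.

[16] Qi, Y.-C. (1994). On strong convergence of arrays. *Bull. Austral. Math. Soc.* **50** 219–223.

[17] Silverstein, J. W. (1990). Weak convergence of random functions defined by the eigenvectors of sample covariance matrices. *Ann. Probab.* **18** 1174–1194.

[18] Talagrand, M. (2005). *The Generic Chaining*. Springer.

[19] Xi, H., Yang, F. and Yin, J. (2020). Convergence of eigenvector empirical spectral distribution of sample covariance matrices. *Ann. Statist.* **48** 953–982. arXiv:1705.03954.

[20] Xia, N., Qin, Y. and Bai, Z. D. (2013). Convergence rates of eigenvector empirical spectral distribution of large dimensional sample covariance matrix. *Ann. Statist.* **41** 2572–2607.

[21] Yang, F. (2020). Linear spectral statistics of eigenvectors of anisotropic sample covariance matrices. arXiv:2005.00999.

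[22] Yang, X. (2026). A law of fractional logarithm for nested complex sample covariance matrices. arXiv:2609.27804.
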